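# Decaying Steps as the Only Friction: A Sharp Convergence Threshold for Momentum Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum attacks such as MI-FGSM are normally run with decay factor 1, so they never forget a normalized gradient. Existing guarantees, including that of MDCS-MI, require the momentum to be damped. We ask whether decaying step-sizes can replace this damping. For schedules $\alpha_t\downarrow0$ with $t\alpha_t$ eventually monotone, we prove that undamped MI-FGSM and MDCS-MI converge on every smooth concave objective **if and only if** $\sum_t\alpha_t=\infty$ and $t\alpha_t\to0$. Thus every power schedule fails, including $\gamma/\sqrt t$ and $\gamma/t$. A schedule of order $1/(t\ln t)$ attains error $O(1/\ln T)$, and every non-increasing schedule has worst-case error $\Omega(1/\ln^4T)$. Undamped momentum therefore needs exponentially many iterations on a class where I-FGSM has error $O(1/T)$. We trace this slowdown to the $L_1$ normalization and give a sign-based variant with a polynomial rate.

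## 1. Introduction

An $L_\infty$ adversarial attack maximizes a loss over a small box around a clean image. Many transfer attacks do this with MI-FGSM [1], which adds up $L_1$-normalized gradients and moves along the sign of the sum. Its default decay factor is 1.

Tao, Dai, Huang and Tao [2] attribute the instability of such attacks to coordinate-wise step-sizes that do not decay. Their MDCS-MI divides each momentum coordinate by its running maximum. They state an $O(1/\sqrt T)$ rate for $\alpha_t=\gamma/\sqrt t$ and momentum factors $\beta_t=\beta\lambda^{t-1}$. In that theorem the momentum eventually disappears, whereas in their classification experiments $\beta_t\ge0.99$ throughout.

This suggests a question. *If the momentum is left undamped, how fast must the steps decay, and what rate can decay alone achieve?*

There is reason to expect a favorable answer. Each step adds a vector of the same size to the momentum, so shrinking the steps makes old momentum count for less per unit distance. This acts as friction. However, a normalized gradient field need not be a gradient field. We show that it can supply energy on every oscillation, faster than the usual schedules remove it.

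Our contributions are the following.

- We locate the convergence threshold of both attacks at $t\alpha_t\to0$. For slower decay we construct a smooth concave objective on which the last, best and averaged iterates all fail.
- We prove that the best dimension-free rate of MI-FGSM over all non-increasing schedules lies between $1/\ln^4T$ and $1/\ln T$. The lower bound also holds for MDCS-MI.
- We obtain a rate close to $1/\sqrt T$ by removing the normalization and resetting the momentum of clipped coordinates. The reset alone does not avoid the lower bound.

## 2. Related Work

We consider
$$\max_{x\in\mathbf Q}J(x),$$
where $\mathbf Q\subset\mathbb R^d$ is a box with sides at most $2\epsilon$ that contains the clean image $x_1$. This covers the $\epsilon$-ball and its intersection with the pixel range. Let $\mathrm{Clip}$ be the projection onto $\mathbf Q$ and $x^*$ a maximizer. Write
$$g_t=\nabla J(x_t),\qquad \Delta_t=J(x^*)-J(x_t).$$
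I-FGSM [3] is the iteration $x_{t+1}=\mathrm{Clip}(x_t+\alpha_t\,\mathrm{sign}(g_t))$.

Earlier theory for attacks mainly changes the algorithm. Tao et al. [4] note that the convergence of MI-FGSM is unclear and analyze adaptive replacements. Long et al. [5] adapt both the momentum factor and the step-size. MDCS follows AMSGrad [6], whose regret analysis was extended to constant $\beta<1$ in [7].

The standard deterministic counterexamples for sign methods are nonsmooth. Karimireddy et al. [8] treat $\beta=0$, while Parshakova et al. [9] and Lai, Lin and Zhang [10] treat fixed $\beta<1$. Heavy-ball can cycle on smooth problems when its step-size is constant [11]. Our counterexample is smooth, has $\beta=1$, and persists as the steps tend to zero.

The closest positive result is [10, Theorem 3.2]. For raw gradients, no constraints and bounded iterates, it gives asymptotic convergence when $1-\beta_t$ is proportional to $\alpha_t$. An undamped sum is a multiple of the moving average with $1-\beta_t=1/t$, so this corresponds to $\alpha_t=\gamma/t$. For the attacks studied here, that schedule fails for every $\gamma$.

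Our proofs borrow several tools. We view momentum as an inexact gradient, as in [12], and use an energy of the form $\Delta+c\|m\|_1$, as in [10, 13]. Our hard objectives combine Nesterov's smoothing [14] with the locally smoothed adversarial constructions of Guzmán and Nemirovski [15].

## 3. The Decay Threshold

**Algorithm 1 (undamped MI-FGSM and MDCS-MI).** Set $m_1=0$. For $t=1,2,\dots$:

1. $m_{t+1}=m_t+u_t$, where $u_t=g_t/\|g_t\|_1$, and $u_t=0$ if $g_t=0$.
2. $M_{t,i}=\max\{1,|m_{2,i}|,\dots,|m_{t+1,i}|\}$.
3. $s_{t,i}=\mathrm{sign}(m_{t+1,i})$ for MI-FGSM, or $s_{t,i}=m_{t+1,i}/M_{t,i}$ for MDCS-MI.
4. $x_{t+1}=\mathrm{Clip}(x_t+\alpha_ts_t)$.

The second choice is Algorithm 1 of [2] with $\beta_t\equiv1$, since a diagonally weighted projection onto a box is ordinary clipping. In both cases $s_{t,i}$ has the sign of $m_{t+1,i}$, and
$$|m_{t+1,i}|/M_{t,i}\le|s_{t,i}|\le1.\tag{1}$$
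The positive schedule $(\alpha_t)$ is fixed in advance.

**Assumption 1.** $J$ is concave, and $\|\nabla J(x)-\nabla J(y)\|_1\le L\|x-y\|_\infty$ on $\mathbf Q$.

Let $G=\max_{\mathbf Q}\|\nabla J\|_1$. Put $\chi=0$ for MI-FGSM and $\chi=1$ for MDCS-MI. The next four statements hold for each of the two methods.

**Theorem 2.** Let Assumption 1 hold. If $\sum_t\alpha_t=\infty$ and $t\alpha_t\to0$, then $\Delta_t\to0$. For $\alpha_t=8\epsilon/((t+2)\ln(t+2))$ and $T\ge2$,
$$\Delta_{T+1}=O\Big(\frac{L\epsilon^2}{\ln T}+\frac{\Delta_1+\chi dG\epsilon}{\ln^2T}\Big),$$
with an absolute constant.

**Theorem 3.** Let $\alpha_t\downarrow0$. Suppose that either

- $\sum_t\alpha_t<\infty$, or
- for some $c>0$, $t'\alpha_{t'}\ge c\,t\alpha_t$ whenever $t\le t'$.

Then there are a dimension $d$ and an objective on the $\epsilon$-ball around $x_1$, satisfying Assumption 1, such that $J(x^*)-J(x)\ge1/4$ for every $x$ in the convex hull of all the iterates.

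If $t\alpha_t$ is eventually monotone and does not tend to zero, the second condition holds. The two theorems therefore give the threshold.

**Corollary 4.** Let $\alpha_t\downarrow0$ with $t\alpha_t$ eventually monotone. Then $\Delta_t\to0$ on every problem satisfying Assumption 1 if and only if $\sum_t\alpha_t=\infty$ and $t\alpha_t\to0$.

The next result allows irregular schedules and schedules tuned to $T$, $L$ and $\epsilon$.

**Theorem 5.** There is an absolute $c>0$ with the following property. Let $T\ge2$, $L,\epsilon>0$ and $\alpha_1\ge\dots\ge\alpha_T>0$. There is a problem satisfying Assumption 1, with $d\le2T+6$ and $\Delta_1\le L\epsilon^2$, such that
$$J(x^*)-J(x)\ge\frac{cL\epsilon^2}{\ln^4T}\qquad\text{for all }x\in\mathrm{conv}\{x_1,\dots,x_{T+1}\}.$$

Finally, consider the following sign-based variant with raw gradients and $m_1=0$:
$$\tilde m=m_t+g_t,\qquad x_{t+1}=\mathrm{Clip}(x_t+\alpha_t\,\mathrm{sign}(\tilde m)).\tag{2}$$
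Set $m_{t+1,i}=0$ if coordinate $i$ was clipped, and $m_{t+1,i}=\tilde m_i$ otherwise. This reset is the anti-windup rule of control engineering.

**Theorem 6.** Under Assumption 1, method (2) with $\alpha_t=\gamma\epsilon/t$ and $\gamma\ge1$ satisfies
$$\Delta_{T+1}\le(\Delta_1+3\gamma^2L\epsilon^2)\,T^{-\frac12+\frac1{4\gamma}}.$$

The proofs are in the Supplementary Material. We add four remarks.

- When $\Delta_1\le L\epsilon^2$, the best-tuned undamped MI-FGSM needs between $\exp(\Omega(\delta^{-1/4}))$ and $\exp(O(\delta^{-1}))$ iterations to guarantee error $\delta L\epsilon^2$.
- I-FGSM needs only $O(1/\delta)$ iterations. The usual Frank–Wolfe argument gives $\Delta_{t+1}\le(1-\frac{\alpha_t}{2\epsilon})\Delta_t+\frac L2\alpha_t^2$ for $\alpha_t\le2\epsilon$. With $\alpha_t=4\epsilon/(t+1)$, this yields $\Delta_{T+1}\le8L\epsilon^2/(T+1)$.
- The proof of Theorem 5 never uses the momentum of a coordinate resting on a face, so it also applies to MI-FGSM with the reset. That method differs from (2) only in the normalization.
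- The objective in Theorem 3 depends on the schedule but not on the horizon. The clean image in Theorem 5 has one pixel at the end of its range.

## 4. Conclusion

For regular schedules, decaying steps can replace momentum damping exactly when they are non-summable and $o(1/t)$. No non-increasing schedule gives a polynomial dimension-free rate, and the MDCS rule changes neither conclusion.

We have not determined the optimal power of $\ln T$, which lies between 1 and 4. The results concern worst-case optimization of the surrogate loss, and our lower-bound constants are very small. We make no claim about transferability or about ten-step attacks.

---

# Supplementary Material

## 5. Convergence Analysis

**Lemma 7.** Under Assumption 1, if $\alpha_t\le4\epsilon$, Algorithm 1 satisfies
$$\Delta_{t+1}\le\Big(1-\frac{\alpha_t}{4\epsilon}\Big)\Delta_t+\frac{\alpha_t}{t}\Big(9L\sum_{k\le t}k\alpha_k+5\chi dG\Big).$$

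*Proof.* Write $g=g_t$ and $v=x_{t+1}-x_t$, and set
$$\xi_i=\frac1t\sum_{k\le t}\big|\|g\|_1u_{k,i}-g_i\big|+\frac{\chi\|g\|_1}{t}.$$
We have $\big\|\|g\|_1u_k-g\big\|_1\le2\|g_k-g\|_1\le2L\sum_{k\le j<t}\alpha_j$. Hence
$$\sum_i\xi_i\le\frac1t\Big(2L\sum_{j<t}j\alpha_j+\chi dG\Big).$$
Also $\big|\|g\|_1m_{r+1,i}-rg_i\big|\le t\xi_i$ for every $r\le t$.

Let $\rho_i\le2\epsilon$ be the distance from $x_{t,i}$ to the face toward which $g_i$ points. Concavity gives $\sum_i|g_i|\rho_i\ge\Delta_t$.

Suppose $|g_i|>3\xi_i$. Then $m_{t+1,i}$ has the sign of $g_i$, and $\|g\|_1|m_{t+1,i}|\ge t(|g_i|-\xi_i)$. If $\chi=1$, we also have $\|g\|_1M_{t,i}\le t(|g_i|+\xi_i)$. So $|s_{t,i}|\ge1/2$ for both methods, and
$$g_iv_i\ge|g_i|\min\{\alpha_t/2,\rho_i\}\ge\tfrac{\alpha_t}{4\epsilon}|g_i|\rho_i.$$
If instead $|g_i|\le3\xi_i$, then
$$g_iv_i\ge-\alpha_t|g_i|\ge\tfrac{\alpha_t}{4\epsilon}|g_i|\rho_i-\tfrac92\alpha_t\xi_i.$$
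Sum over $i$ and apply the smoothness inequality
$$\Delta_{t+1}\le\Delta_t-\langle g_t,v\rangle+\tfrac L2\alpha_t^2.\tag{3}$$
Its last term is absorbed by the summand $k=t$. ∎

*Proof of Theorem 2.* If $t\alpha_t\to0$, Lemma 7 eventually reads $\Delta_{t+1}\le(1-\frac{\alpha_t}{4\epsilon})\Delta_t+o(\alpha_t)$. Since $\sum_t\alpha_t=\infty$, this gives $\Delta_t\to0$.

For the stated schedule,
$$\prod_{k<t\le T}\Big(1-\frac{\alpha_t}{4\epsilon}\Big)\le\frac{\ln^2(k+3)}{\ln^2(T+3)}.$$
The additive term at step $k$ is $O\big(L\epsilon^2/(k\ln^2(k+3))+\chi dG\epsilon/k^2\big)$. Unrolling the recursion gives the rate. ∎

*Proof of Theorem 6.* Put $n_t=\|m_t\|_1$, $V_t=\langle m_t,x^*-x_t\rangle$ and $v=x_{t+1}-x_t$. Then $|V_t|\le2\epsilon n_t$ and $n_1=0$. Whether or not coordinate $i$ is clipped,
$$g_{t,i}v_i\ge|\tilde m_i||v_i|-\alpha_t|m_{t,i}|\ge\alpha_t(|m_{t+1,i}|-|m_{t,i}|).$$
By (3),
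$$\Delta_{t+1}-\Delta_t\le\alpha_t(n_t-n_{t+1})+\tfrac L2\alpha_t^2.\tag{4}$$
Concavity and (3) also give $\Delta_{t+1}\le\langle\tilde m-m_t,x^*-x_{t+1}\rangle+\frac L2\alpha_t^2$. A clipped coordinate has $\tilde m_i(x_i^*-x_{t+1,i})\le0$, so
$$\Delta_{t+1}\le V_{t+1}-V_t+\alpha_tn_t+\tfrac L2\alpha_t^2.\tag{5}$$

Let $b=\frac12-\frac1{4\gamma}$, $A_1=1$, $c_t=bA_t/t$ and $A_{t+1}=A_t+c_t$. Then $A_t\alpha_t=\gamma\epsilon c_t/b$ and $c_{t-1}-c_t\ge(1-b)c_t/t$.

Sum $A_t\cdot(4)+c_t\cdot(5)$ over $t\le T$, collect terms, and use $|V_t|\le2\epsilon n_t$. For $2\le t\le T$, the coefficient of $n_t$ is at most
$$A_{t+1}\alpha_t-A_{t-1}\alpha_{t-1}+2\epsilon(c_{t-1}-c_t)\le\epsilon(c_{t-1}-c_t)\Big(2-\frac{\gamma(1-2b)}{b(1-b)}\Big)\le0.$$
The coefficient of $n_{T+1}$ is at most $\epsilon c_T(2-\gamma/b)\le0$. Therefore
$$A_{T+1}\Delta_{T+1}\le\Delta_1+\tfrac L2\sum_{t\le T}A_{t+1}\alpha_t^2.$$
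The claim follows from $t^b\le A_{t+1}=\prod_{k\le t}(1+b/k)\le\sqrt{\mathrm e\,t}$. ∎

## 6. Non-convergence Analysis

We rescale to $\epsilon=1$ and $x_1=0$. The objectives are built from affine functions $\ell_k$, called *pieces*. The *level* at $x$ is $\Lambda(x)=\max_k\ell_k(x)$. Given a width $\omega\in(0,1]$, a piece is *live* at $x$ if $\ell_k(x)>\Lambda(x)-\omega$.

**Lemma 8.** Fix $n\ge3$. Given at most $n$ pieces with $\|\nabla\ell_k\|_1\le B$, there is a convex $f$ such that:

- $\Lambda-\omega\le f\le\Lambda$;
- $\nabla f(x)$ is a convex combination of the gradients of the pieces live at $x$, and is unchanged by adding pieces that are not live there;
- $J=-f$ satisfies Assumption 1 with $L=6B^2\ln n/\omega$.

*Proof.* Let $p=1+1/\ln n\le2$. Define
$$f(x)=\max_\pi\Big\{\sum_k\pi_k\ell_k(x)-\frac\omega2\sum_k\pi_k^p\Big\},$$
where $\pi$ ranges over probability vectors. The first claim is immediate.

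The maximizer is unique, and $\nabla f=\sum_k\pi_k\nabla\ell_k$. If $\pi_k>0$, optimality gives $\ell_k-\frac{\omega p}2\pi_k^{p-1}\ge\Lambda-\frac{\omega p}2$, so $\ell_k$ is live. This proves the second claim.

Since $\sum_k\pi_k^{2-p}\le n^{p-1}=\mathrm e$, Cauchy–Schwarz gives $\sum_k\pi_k^{p-2}v_k^2\ge\|v\|_1^2/\mathrm e$. The penalty is thus $\omega/(2\mathrm e\ln n)$-strongly convex in $\|\cdot\|_1$. Hence $\|\pi(x)-\pi(y)\|_1\le(2\mathrm e\ln n/\omega)B\|x-y\|_\infty$, which proves the third claim. ∎

From now on $J=-f$, and we use the following terms.

- The *force* is $u_t$.
- The *speed* of coordinate $i$ is $|s_{t,i}|$. Full speed means 1. All lower bounds on speed come from (1).
- The *travel* of a set of steps is the sum of their step-sizes. Rates of change are per unit travel.

A coordinate that receives no force keeps its momentum, and so keeps moving until it reaches a face.

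**Lemma 9.** Take pieces on $[-1,1]^k$ and vectors $v_1,\dots,v_n$ with $\|v_t\|_1\le1/10$. One can add coordinates $e_1,\dots,e_n\in[-1,1]$ and $n$ pieces so that the force on the original coordinates is $v_t$ for $t\le n$. No added piece is live after time $n$, or at any point with $e=\mathbf 1$.

*Proof.* Let $A$ bound the absolute values of the original pieces. Define, backward in $t$,
$$h_n=A+1,\qquad B_t=\frac{2(h_t+A+1)}{\min\{1,\alpha_t\}},\qquad h_{t-1}=h_t+B_t.$$
Let $x_t$ be the point to which the forces $v_1,\dots,v_{t-1}$ lead. Add the pieces
$$W_t=h_t-B_t\big[(1-\|v_t\|_1)e_t+\langle v_t,x-x_t\rangle\big].$$

Before time $t$ we have $e_t=0$, so $W_t\le h_t+B_t/5\le h_{t-1}-1$. Inductively, $W_t$ is the only live piece at time $t$. It exerts the required force and gives $e_t$ speed at least $0.9$.

After any further travel $\tau\ge\alpha_t$, the bracket is at least
$$0.9\min\{1,0.9\tau\}-0.1\min\{2,\tau\}\ge0.7\min\{1,\alpha_t\}.$$
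The same bound holds whenever $e_t=1$. In either case $W_t\le-A-1$, so $W_t$ is not live. ∎

*Proof of Theorem 3.* Suppose first that $\sum_t\alpha_t<\infty$. Take one coordinate $y$, the piece $-y$, and $\omega=1/4$. Apply Lemma 9 with $v_t=0$ until the remaining travel is below $1/2$. All iterates then have $y\le1/2$, so the gap on their convex hull is at least $1/2-\omega$.

In the other case $t\alpha_t\ge c\alpha_1$, and there is $C\ge1$ with
$$1/\alpha_{t+k}\le C(1/\alpha_t+k)\qquad(t\ge1,\ k\ge0).\tag{6}$$
Choose $D$ so that $\sum_{N\le k\le DN}\frac1{C(N+k)}\ge160C$ for all $N\ge1$, and put $R=C(D+3)$. We will choose $\kappa$ small, and then $\theta$ and $1/K$ small compared with $\kappa$. Set $\omega=\kappa\theta/2$.

**The objective.** Use coordinates $y_1,y_2,z,w$. Take the pieces
$$H=y_1+\kappa y_2,\qquad F=y_1+\tfrac\kappa2y_2+\tfrac\kappa2-\omega+K(1-z),$$
their compositions with all powers of the rotation $(y_1,y_2)\mapsto(y_2,-y_1)$, and the piece $w+\frac12$. A prime denotes one rotation.

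The iterate will circle the boundary of the square with $z=1$. The coefficient $K$ does not affect values there. After normalization, however, it makes the force weak on the stretches where the objective gets worse.

On the side $y_2=1$, put $r=1-y_1$. Then
$$H=1+\kappa-r,\quad F=H-\omega,\quad F'=1+\tfrac\kappa2r-\omega,\quad H'=1-\kappa+\kappa r.$$
With $w=0$, all other pieces are at most $F'-\kappa$. Let $p$ be the momentum of $y_2$, and let $q$ be minus the momentum of $y_1$. One step has the following effect.

| Position | Possibly live | Effect |
|---|---|---|
| $r\le\kappa/2$ | $H$ | $q$ rises by $\frac1{1+\kappa}$; $p$ falls by at most $\kappa$ |
| $\kappa/2<r<2\kappa$ | $H,F'$ | $q$ falls by at most $1/K$; $p$ falls by at most $\kappa$ |
| $2\kappa\le r\le2-2\theta$ | $F'$ | each falls by at most $1/K$ |
| $2-2\theta<r<2$ | $F',H'$ | each falls by at most $1$ |
| $r=2$ | $H'$ | $q$ falls by $\frac\kappa{1+\kappa}$; $p$ falls by $\frac1{1+\kappa}$ |

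For the second row, a mixture with weights $\pi,\pi'$ has gradient $(\pi-\frac\kappa2\pi',\ \kappa\pi+\pi',\ -K\pi')$, whose norm is at least $\pi+K\pi'$. Note that $p$ never rises, and $q$ rises only when $r<2\kappa$.

**The invariant.** Call $t$ a *corner time* if, up to rotation and with $N=1/\alpha_t$:

- $y=(1,1)$, $z=1$, and $w$ has received no force;
- $-\frac1{1+\kappa}<q\le0$ and $p\ge\kappa N/(4R)$;
- the running maxima of $y_1$ and $y_2$ are at most $\bar M=20C\kappa N$.

We show that a corner time with large $N$ is followed by another. The force on $z$ is never negative, so $z$ stays at 1.

Follow the steps until $r=2$. Assume inductively that the decreases of $p$ so far, and those of $q$, each sum to at most $\kappa N/(24R)$. Then $p>0$, so $y_2$ stays at 1. The first $\lfloor\kappa N/2\rfloor+1$ steps start with $r\le\kappa/2$ and raise $q$ to at least $\kappa N/3$. Afterward $q\ge\kappa N/4$. In particular, $r$ never decreases.

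By (6), the first $N$ steps have size at least $1/(2CN)$. For $q$ to exceed $\bar M$ during them, at least $\bar M/2-2$ earlier steps must have had speed at least $1/2$. These would already have moved $r$ by $2\kappa$, beyond which $q$ cannot rise. So $q\le\bar M$ during these steps, and the speed after the first $\kappa N$ of them is at least $1/(80C)$.

It follows that $r$ passes $2\kappa$ within $322C^2\kappa N\le N$ steps. Since $q$ cannot rise afterward, the speed bound persists. By the choice of $D$, we reach $r=2$ within $DN+1$ steps. All these steps have size at least $1/(RN)$, so at most $160CR\theta N+1$ of them belong to the fourth row.

The total decrease of $p$, or of $q$, is therefore at most
$$322C^2\kappa^2N+(DN+1)/K+160CR\theta N+1.$$
With the parameters chosen in the stated order and $N$ large, this is at most $\kappa N/(48R)$. One more step adds at most 1, which closes the induction.

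The iterate now rests at the new corner until $0\le p<\frac1{1+\kappa}$. This takes at most $2\bar M\le N$ steps and lowers $q$ by at most $\kappa\bar M\le\kappa N/24$. So $q\ge\kappa N/4$ still holds. By (6), the new value $N'$ of $1/\alpha$ lies in $[N,RN]$. Rotation replaces $(p,q)$ by $(q,-p)$, and we have another corner time.

**Entering the cycle.** Apply Lemma 9 with $v_1=\frac1{30}(1,1,1,0)$ and $v_t=(0,\nu,0,0)$ for $2\le t\le n$. Choose $\nu$ so that $p=\kappa/\alpha_{n+1}$ at time $n+1$. For large $n$, (6) gives $0\le\nu\le2C\kappa\le1/10$. The coordinates $y_1,y_2,z$ have reached 1 by then, because $\sum_t\alpha_t=\infty$. Thus $n+1$ is a corner time, with $N$ as large as we wish.

The piece $w+\frac12$ is never live. Hence $w=0$ and $\Lambda\ge1/2$ on the convex hull of the iterates. At $y=0$, $z=1$, $w=-1$, $e=\mathbf 1$, the level is at most $\kappa/2$. The gap is at least $1/2-\kappa/2-\omega\ge1/4$. ∎

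## 7. Lower Bound for All Decaying Schedules

*Proof of Theorem 5.* We let the method make a little progress, and then let its own momentum undo that progress. This can be repeated while the step-size stays within a factor of two. Only $O(\ln T)$ halvings matter.

Set
$$n=\lceil\log_2T\rceil+1,\qquad\lambda=10^{-3}/n,\qquad\omega=10^{-4}\lambda.$$
One coordinate $z$ ranges over $[-1,0]$. Its force will never be negative, so it stays at 0. All other coordinates range over $[-1,1]$.

Begin with the piece $w-\frac12$. Our aim is to keep it from ever being live. We insert other pieces as the method runs, using Lemma 8 with at most $2T+2$ pieces. Inserting a piece that is not live at any earlier iterate leaves the past unchanged. A piece is *retired* if it can never be live again. A piece of value at most $-3/4$ is not live.

### 7.1 Large steps

Let $t_0$ be the number of steps with $\alpha_t>\omega^2$. At each $t\le t_0$, insert
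$$E_t=\tfrac2\omega(4e_t-e_{t+1})+\text{const},\qquad E_t(x_t)=0.$$
Inductively, $E_t$ is the only live piece at time $t$. Its force on $(e_t,e_{t+1})$ is $(-\frac45,\frac15)$.

After this step $e_{t+1}\ge\omega^2/5$. So $E_{t+1}\le-\frac85\omega$ at earlier iterates, where the level is 0, and $E_{t+1}$ may be inserted.

Meanwhile $e_t$ descends at speed at least $3/5$. Thus $E_t$ falls at rate at least $14/(5\omega)$ until $e_t=-1$, where $E_t\le-6/\omega$. In particular, $E_t\le-2\omega$ from time $t+1$ on.

### 7.2 Small steps

Group the remaining times into classes according to $2^{-k-1}\omega^2<\alpha_t\le2^{-k}\omega^2$, for $k\ge0$. Call $t$ *good* if its class has travel at least $\lambda$ before $t$ and at least $2\lambda$ from $t$ on. Otherwise call it *bad*.

The bad steps of one class have travel at most $4\lambda$. The classes with $k\ge n-1$ have total travel at most $\omega^2$. So all bad steps together have travel at most $4\lambda n=0.004$.

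We proceed in rounds and stop at time $T$. Round $j$ begins with the piece
$$P_j=a_j-\omega(b_j+a_{j+1})+\text{const},$$
where the $a_j$ and $b_j$ are new coordinates. We maintain a number $h$ such that, at the start of round $j$:

1. every inserted piece except $P_j$ is retired;
2. all levels so far are at least $h$, and $h+\lambda/3\le P_j\le h+70\lambda$;
3. $b_j$ and $a_{j+1}$ have received equal forces, all in $[0,\omega]$, and none before round $j-1$;
4. with $P_j$ alone live, $a_j$ descends at full speed after travel at most $4\omega$.

To begin, insert $P_1$ at time $t_0+1$ with value $-\omega$, and put $h=-\lambda$. Each $E_t$ is at most $P_1-\omega$ and falls faster than $P_1$ until $e_t=-1$, so it is retired. Condition 4 takes two steps.

The estimates below bound the travel of a round by $140\lambda$ plus its bad steps. Three consecutive rounds therefore have travel below 1. By induction on time, $b_j$ and $a_{j+1}$ meet no face before round $j+1$ ends.

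**Descent.** Run with $P_j$ alone live until the first good time $s$ at which $P_j\le h+10\omega$. By condition 4, $P_j$ falls at a rate between 1 and $1+2\omega$ after travel $4\omega$. The descent thus has travel at least $\lambda/4$, and at most $71\lambda$ plus bad steps.

Replace $h$ by $\min\{h,P_j(x_s)-9\omega\}$. This lowers $h$ by at most twice the travel of the bad steps just taken. All levels so far are still at least $h$, and
$$h+9\omega\le P_j(x_s)\le h+10\omega.$$

Put $\alpha=\alpha_s$ and $N=\lambda/\alpha$. Let $m$ be the common momentum of $b_j$ and $a_{j+1}$. Since $s$ is good, the descent had at least $N/8$ steps, each adding $\omega/(1+2\omega)$ to $m$. At most $1/\alpha$ steps have contributed to $m$ in total. Hence
$$1\le\omega N/9\le m\le\omega/\alpha,\qquad\eta:=m/N\in[\omega/9,\,10^{-4}].$$

At time $s$, insert $P_{j+1}$ and
$$U_j=50\big(b_j-(\eta^{-1}-1)z\big)+\text{const},$$
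both with value $h-\omega$ at $x_s$. The coordinates $b_j$ and $a_{j+1}$ have never decreased, so neither piece is live at an earlier iterate. When $U_j$ alone is live, the force on $b_j$ is $-\eta$.

**Climb.** Consider the next $\lfloor1.05N\rfloor$ steps. Their sizes lie in $(\alpha/2,\alpha]$, because $s$ is good. Let $\tau$ be the travel since $s$, and let $r$ be the rise of $b_j$ since $s$. Until $P_{j+1}$ is live, $a_{j+1}$ rises at full speed, so
$$P_{j+1}=h-\omega+\tau,\qquad U_j=h-\omega+50r,\qquad h+9\omega-2\tau\le P_j\le h+10\omega.$$

At most $3\omega/\alpha=3\cdot10^{-4}N$ steps have $\tau\le\omega$. During them $P_{j+1}$ is not live, and the force on $b_j$ lies in $[-\eta,\omega]\subset[-\eta,9\eta]$. So $b_j$ has speed at least $0.99$.

Once $\tau>\omega$, the piece $U_j$ is the only live one, provided that
$$r\ge\max\{\omega/2,\ \tau/20\}.\tag{7}$$
As long as this holds, the momentum of $b_j$ after $k$ steps lies in
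$$\big[(1-k/N)m,\ (1.003-k/N)m\big],$$
and its running maximum is at most $1.003m$. These bounds imply (7) at the next step, as follows.

- For $k\le N/2$, the speed is at least $0.49$. So $r$ increases, $r\ge0.49\tau$, and $r\ge0.12\lambda$ at $k=\lfloor N/2\rfloor$.
- For $k\le N$, $r$ does not decrease.
- For $k\le1.05N$, $r$ loses at most $0.051\lambda$. So $r\ge0.069\lambda\ge\tau/20$.

The level stays above $h$ throughout. At the end, $\lambda/2\le\tau\le1.05\lambda$, and $b_j$ is descending at speed at least $0.04$.

**Handover.** Now $P_{j+1}-P_j\ge\lambda/2-11\omega$. Since $a_j$ descends at full speed, $a_{j+1}-a_j$ cannot decrease until $a_j=-1$. The terms with coefficient $\omega$ can change $P_{j+1}-P_j$ by at most $8\omega$ in total. Once $a_j=-1$, we have $P_j\le-1+2\omega$. So $P_j$ is retired.

From now on $b_j$ receives no upward force, and its speed stays at least $0.04$. Thus $U_j$ falls at rate at least 2. The difference $U_j-P_{j+1}$, initially at most $53\lambda$, falls at rate at least $0.9$. This continues until $b_j=-1$, where $U_j\le-50$.

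End the round when $U_j\le P_{j+1}-\omega$. Then $U_j$ is retired and $\tau\le61\lambda$. The piece $P_{j+1}$ was at least $h-\omega+\lambda/2$ when it became live, and it has been live for travel at most $3\omega$. This gives conditions 1–3 for round $j+1$.

The momentum of $a_{j+1}$ never exceeded $1.003m$. Under $P_{j+1}$ alone, $a_{j+1}$ therefore reaches full downward speed within $4m$ steps. Their travel is at most $4m\alpha\le4\omega$, which is condition 4.

### 7.3 The resulting gap

The level never falls below $-\lambda-0.008$, even if time $T$ arrives during a descent. So $w-\frac12$ is never live, and $\Lambda\ge-1/2$ on the convex hull of the iterates.

Every piece has a non-positive constant term. At the point with $z=0$ and all other coordinates $-1$, the level is therefore at most $-1+2\omega$. The gap on the convex hull is at least $1/2-3\omega\ge1/4$. Also $\Delta_1\le2$, because $\Lambda(x_1)\le0$ and $\Lambda\ge-3/2$ everywhere.

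We used at most $2T+2$ pieces and $2T+6$ coordinates, and every piece has gradient norm at most $450/\omega$. Lemma 8 gives a smoothness constant $L_0=O(\omega^{-3}\ln T)=O(\ln^4T)$. Restoring the scale $\epsilon$ and multiplying the objective by $L\epsilon^2/L_0$ completes the proof. ∎
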